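\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\M}{\mathsf{M}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Information-optimal mixing beyond planar shear:\\ exact linear optima and a nearly tight bound for nonlinear flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stirring erases mutual information between the initial and final positions of a diffusing tracer. Cocconi, Shi and Vilfan maximised this loss for planar linear flows of fixed shape and variable amplitude. We prove an explicit bound on the loss, in terms of viscous dissipation, for every smooth incompressible flow in a periodic box or smooth convex container, in any dimension and at any diffusivity. In other smooth containers it holds up to an error that vanishes with the diffusivity. At small diffusivity, flows driven by body forces reach the bound to within $0.08$ nats in two dimensions, whatever the budget, and to within a factor $\pi^2/8$ in dissipation in two and three dimensions. We also find the exact optimum over all linear flows in these dimensions. In three dimensions the optimal protocols at fixed dissipation form a continuous family of Toda orbits, and those at fixed total shear spontaneously break time-reversal symmetry.
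\end{abstract}

\maketitle

An incompressible flow only rearranges fluid elements. Memory of the starting position of a tracer is destroyed by diffusion, and stirring helps by sharpening the gradients on which diffusion acts. Since stirring a viscous fluid costs energy, one may ask how much memory can be erased in a given time with a given amount of work.

Shi, Golestanian and Vilfan \cite{SGV} measured this memory by the mutual information between initial and final positions. Cocconi, Shi and Vilfan \cite{CSV} optimised it for the planar flows $\vv=\omega(t)\M\rr$ with a fixed matrix $\M$. They found a pulse at half time under fixed total shear, and an elliptic sine under fixed dissipation. They left open three-dimensional flows, general matrix protocols, finite systems, and the possibility of broken time-reversal symmetry. Mutual information has since been computed numerically for flows driven by microswimmers \cite{SHVG}. For general flows, norms of $\nabla\vv$ are known to limit the decay of mixing scales \cite{CDL,Seis1,IKX} and of scalar variance \cite{Seis2,BN}, up to unspecified constants. They also limit the metric entropy of time-periodic flows without diffusion \cite{BCJ}. These results do not determine the cost of a prescribed loss of information in finite time.

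Here, we remove the restrictions on the flow in two steps. We first optimise over all linear flows, at fixed shear in three dimensions and at fixed dissipation in two and three. We then prove our main result, a dissipation bound for arbitrary smooth incompressible flows in a container (Theorem~\ref{t:all}), and show that it is nearly attained at small diffusivity (Theorem~\ref{t:tight}). In particular, no flow in a periodic or smooth convex planar container beats the pure-shear optimum of Ref.~\cite{CSV} by as much as $0.08$ nats, however large the budget.

\paragraph*{General framework ---}
A \emph{container} $V$ is a flat torus or a bounded connected domain with smooth boundary, of dimension $d\ge2$. A \emph{flow} in $V$ is a smooth divergence-free field $\vv$ on $\overline V\times[0,T]$ that is tangent to the wall. The wall may slide, as in a Couette cell, and no equation of motion is imposed on $\vv$. The transition density $P(\rr,t|\rr_0)$ of a tracer solves
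\begin{equation}\label{e:AD}
\partial_tP+\vv\cdot\nabla P=D\nabla^2P ,
\end{equation}
with $\partial_nP=0$ on the wall, where $\mathbf n$ is the outward normal. Take $\rr_0$ uniform, and let $H(t)$ be the conditional entropy of $\rr_t$ given $\rr_0$. The mutual information is $I[\rr_T;\rr_0]=\ln|V|-H(T)$. As in Ref.~\cite{CSV}, the mixing efficiency is measured against diffusion in free space,
\begin{equation}\label{e:DI}
\Delta I=H(T)-\frac d2\ln(4\pi eDT).
\end{equation}
Let $\St$ be the symmetric part of $\nabla\vv$, with $|\St|^2=\Tr\St^2$, and let $\langle\cdot\rangle$ be the volume average. At viscosity $\eta$, the dissipation per unit volume and its dimensionless form are
\begin{equation}
\sigma=2\eta\int_0^T\langle|\St|^2\rangle\,dt,\qquad \eps=\frac{\sigma T}{\eta}.
\end{equation}

A \emph{linear flow} is a field $\vv=\M(t)\rr$ on $\mathbb R^d$, with $\M(t)$ any integrable traceless matrix function. Both $\St$ and the entropy of $P$ are then independent of position, so the same definitions apply without averaging. The total shear is $\Omega=\sqrt2\int_0^T|\St|\,dt$. In the notation of Ref.~\cite{CSV}, $2|\St|^2=\gamma_\M^2\omega^2$.

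Every linear flow can be replaced by a diagonal one. The density $P$ is Gaussian, and its covariance obeys $\dot\Sigma=\M\Sigma+\Sigma\M^T+2D\mathbb I$ with $\Sigma(0)=0$. We follow its ordered eigenvalues $\Sigma_i$, as is customary for random flows \cite{BF}. They are absolutely continuous. For almost every $t$, first-order perturbation theory gives an orthonormal eigenbasis $\mathbf e_i$ of $\Sigma$ in which
\begin{equation}
\dot\Sigma_i=2s_i\Sigma_i+2D,\qquad s_i=\mathbf e_i\cdot\St\mathbf e_i .
\end{equation}
Here $\sum_is_i=0$ and $|s|\le|\St|$, with equality only if $\St$ is diagonal in this basis. The flow $\M=\diag s(t)$ therefore has the same $\Delta I$, and no larger $\sigma$ or $\Omega$. We call $s(t)$ a \emph{protocol}. Solving for $\Sigma_i$ and setting $u(t)=-2\int_0^ts$, we obtain
\begin{equation}\label{e:action}
2\Delta I=\A[u]\equiv\sum_{i=1}^d\ln\left(\frac1T\int_0^Te^{u_i(t)}dt\right).
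\end{equation}

By H\"older's inequality $\A$ is convex, and strictly so modulo constants. By Jensen's inequality $\A[u]>0=\A[0]$ for nonconstant $u$. Hence $\A[cu]\ge c\A[u]$ for $c>1$, and the optimal value increases strictly with either budget.

The action is invariant under time reversal, $s(t)\mapsto-s(T-t)$. We call a protocol \emph{symmetric} if it equals its reverse up to a permutation of the axes. Both pure-shear optima of Ref.~\cite{CSV} are symmetric.

\paragraph*{Optimal protocol under fixed shear ---}
In three dimensions the optimum is still a single pulse, but it does not occur at half time.

\begin{theorem}\label{t:shear}
Let $d=3$, $\Omega>0$ and $\ell=\Omega/\sqrt3$. Over linear flows with total shear at most $\Omega$,
\begin{equation}\label{e:shearbound}
\sup\Delta I=\frac32\ln\frac{1+2\cosh\ell}{3}-\ln\cosh\frac\ell2 .
\end{equation}
Among protocols with impulses allowed, the only maximisers, up to a permutation of the axes, are
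\begin{equation}\label{e:pulse}
s=\ell\left(1,-\tfrac12,-\tfrac12\right)\delta(t-t_*),\quad
\frac{t_*}{T}=\frac{e^\ell+2}{3(e^\ell+1)},
\end{equation}
and its time reverse. Neither is symmetric.
\end{theorem}

The proof is in Appendix~\ref{a:shear}. As $\Omega$ grows, $t_*$ moves from $T/2$ to $T/3$. One must either stretch along one axis early or compress along one axis late. This is spontaneous symmetry breaking of the kind asked for in Ref.~\cite{CSV}, and it occurs at every nonzero budget.

\paragraph*{Optimal protocol under fixed dissipation ---}
Write $K=K(m)$ and $E=E(m)$ for the complete elliptic integrals, and put $\varrho=\sqrt{1-m+m^2}$. Define $\Phi_2(\eps)$ parametrically by
\begin{equation}\label{e:Phi2}
\eps=16K(K-E),\quad \Phi_2=\ln\left[\frac{2E}{(1-m)K}-1\right],
\end{equation}
and $\Phi_3(\eps)$ by
\begin{equation}\label{e:Phi3}
\begin{aligned}
\eps&=6K\left[(\varrho+2-m)K-3E\right],\\
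\Phi_3&=\frac12\ln\frac{(\varrho-2+m+3E/K)^3}{4\varrho^3+2(1+m)(1-2m)(2-m)} .
\end{aligned}
\end{equation}
In each case $\eps$ increases from $0$ to $\infty$ as $m$ runs over $(0,1)$.

\begin{theorem}\label{t:diss}
Let $d\in\{2,3\}$ and $\eps>0$. The maximum of $\Delta I$ over linear flows with $\sigma T/\eta\le\eps$ is $\Phi_d(\eps)$. For $d=2$ the optimal protocols are
\begin{equation}\label{e:sn}
s=\pm(1,-1)\frac{2K\sqrt m}{T}\sn\!\left(\frac{2Kt}{T}\Big|m\right).
\end{equation}
For $d=3$ they form a one-parameter family indexed by a circle. It contains
\begin{equation}\label{e:uni}
s=\left(1,-\tfrac12,-\tfrac12\right)\frac{d}{dt}\ln\!\left[1+m+\varrho-3m\sn^2\!\left(\tfrac{Kt}{T}\big|m\right)\right],
\end{equation}
and, up to a permutation of the axes, exactly one symmetric member.
\end{theorem}

Equation~\eqref{e:sn} is the pure-shear protocol of Ref.~\cite{CSV}. It thus remains optimal when all matrix elements are controlled independently.

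To begin the proof, set $T=1$. We maximise $\A$ subject to $u(0)=0$, $\sum_iu_i=0$ and $\frac12\int|\dot u|^2\le\eps$. This set is compact in the uniform norm, so a maximiser exists, and it uses the whole budget. It satisfies $\delta\A=\mu^{-1}\delta\eps$ with a multiplier $\mu>0$, because $\A[cu]$ has positive derivative at $c=1$. Both functionals ignore constant shifts of $u$, so both boundary conditions are natural:
\begin{equation}\label{e:EL}
\ddot u_i=\frac1d\sum_ja_j-a_i,\qquad \dot u(0)=\dot u(1)=0,
\end{equation}
where $a_i=\mu e^{u_i}/\int_0^1e^{u_i}$. The product $\prod_ia_i$ and the energy $h=d^{-1}(\frac12|\dot u|^2+\sum_ia_i)$ are conserved. Since $\int_0^1a_i=\mu$,
\begin{equation}\label{e:values}
\eps=d(h-\mu),\qquad \A=\ln\frac{\mu^d}{\prod_ia_i}.
\end{equation}

A maximiser is never at rest for $0<t<1$. Indeed, a solution is even about each rest time. A first interior rest time would thus equal $1/n$ for an integer $n\ge2$, and $u(t/n)$ would give the same action at cost $\eps/n^2$.

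For $d=3$, Eq.~\eqref{e:EL} is the periodic three-particle Toda lattice. Appendix~\ref{a:toda} shows that all orbits released from rest with given $h$ and $\prod_ia_i$ return to rest at the same time and with the same action. This accounts for the continuum of optima and completes the proof.

At large budgets $\Phi_2\sim\sqrt{\eps/4}$ and $\Phi_3\sim\sqrt{\eps/3}$. In this limit the third dimension saves a quarter of the energy.

\paragraph*{Bounds on mixing efficiency ---}
We now turn to nonlinear flows. These may vary on scales finer than the tracer cloud, so no Gaussian approximation is available. Define
\begin{equation}\label{e:Psi}
\Psi_d(\eps)=\frac d2\,(2b-2-\ln b),\quad b=\frac{1+\sqrt{1+\eps/(2d)}}{2}.
\end{equation}

\begin{theorem}\label{t:all}
Let $V$ be a torus or a convex container, of any dimension $d\ge2$. For every flow in $V$ and all $D,T>0$,
\begin{equation}\label{e:main}
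\Delta I\le\Psi_d(\sigma T/\eta).
\end{equation}
For any other container there are $C_V,c_V>0$, depending only on $V$, such that Eq.~\eqref{e:main} holds with $C_Vb\sqrt{DT}$ added on the right whenever $DT\le c_V$.
\end{theorem}

We have $\Psi_d\le\min\{\eps/16,\sqrt{d\eps/8}\}$. In a torus or convex container, an efficiency $\Delta I\ge0$ therefore costs at least
\begin{equation}
\sigma\ge\frac\eta T\max\left\{16\,\Delta I,\ \frac8d\,\Delta I^2\right\}.
\end{equation}

The proof builds on the Fisher-information proof of the concavity of entropy power \cite{Costa,Villani}, which extends to evolving metrics under pointwise curvature conditions \cite{LiLi}. We control only the mean square of the strain. The step that makes this sufficient is to average over starting points at a fixed present position. The resulting matrix is the analogue of the heat-kernel Fisher matrix used in Ricci flow \cite{Bamler,CK}.

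For $t>0$ the kernel $P$ is smooth and positive up to the wall. Constants solve Eq.~\eqref{e:AD}, so $\int P\,d\rr_0=1$ at every $\rr$, and $\int\nabla\nabla P\,d\rr_0=0$. Hence
\begin{equation}\label{e:Y}
\begin{aligned}
\Y(\rr,t)&\equiv D\int\frac{\nabla P\,(\nabla P)^T}{P}\,d\rr_0\\
&=-D\int P\,\nabla\nabla\ln P\,d\rr_0 .
\end{aligned}
\end{equation}
The trace $j=\Tr\Y$ satisfies $\dot H=\langle j\rangle$. With $\mathcal L=\partial_t+\vv\cdot\nabla-D\nabla^2$, differentiation of Eq.~\eqref{e:AD} gives
\begin{equation}
\mathcal L\frac{|\nabla P|^2}{P}=-2DP|\nabla\nabla\ln P|^2-2\frac{\nabla P\cdot\St\nabla P}{P}.
\end{equation}
Multiply by $D$ and integrate over $\rr_0$. Jensen's inequality for the probability measure $P\,d\rr_0$ and Eq.~\eqref{e:Y} give $\mathcal Lj\le-2|\Y|^2-2\Tr(\St\Y)$. Split $\Y=(j/d)\mathbb I+\Y^\circ$. Since $\St$ is traceless, the right side equals $\frac12|\St|^2-\frac2dj^2-2|\Y^\circ+\frac12\St|^2$. Thus
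\begin{equation}\label{e:Riccati}
\mathcal Lj\le\frac12|\St|^2-\frac2d\,j^2 .
\end{equation}
On a torus, the average of this inequality says that the entropy power $\mathcal N=e^{2H/d}$ obeys $\ddot{\mathcal N}\le\langle|\St|^2\rangle\mathcal N/d$. Appendix~\ref{a:bound} treats the walls and integrates Eq.~\eqref{e:Riccati} to obtain Theorem~\ref{t:all}.

To see how much is lost in this bound, let
\begin{equation}
\Delta I^*_V(\eps)=\limsup_{D\to0}\ \sup_{\vv:\ \sigma T/\eta\le\eps}\Delta I
\end{equation}
be the best efficiency in $V$ at small diffusivity. The flow is allowed to depend on $D$.

\begin{theorem}\label{t:tight}
For every container of dimension $d\in\{2,3\}$ and every $\eps>0$,
\begin{equation}\label{e:sandwich}
\Phi_d(\eps)\le\Delta I_V^*(\eps)\le\Psi_d(\eps)\le\Phi_d\!\left(\frac{\pi^2\eps}{8}\right).
\end{equation}
For $d=2$ we also have
\begin{equation}\label{e:gap}
\Psi_2(\eps)-\Phi_2(\eps)\le3\ln2-2<0.08 .
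\end{equation}
The first inequality in Eq.~\eqref{e:sandwich} holds even for flows that are independent of $D$ and vanish near the wall.
\end{theorem}

A uniform strain does not fit in a closed container. Appendix~\ref{a:laminate} proves the first inequality by constructing nested shear layers that give nearly all fluid elements the optimal strain history. The second inequality follows from Theorem~\ref{t:all}. The remaining two are proved in Appendix~\ref{a:compare}.

\paragraph*{Conclusion ---}
At small diffusivity, the least dissipation needed for a given loss of information is now known to within a factor $\pi^2/8<1.24$ in every smooth two- or three-dimensional container. In two dimensions the best efficiency is known to within $0.08$ nats, so that
$\Delta I_V^*=\frac12\sqrt\eps-\frac12\ln\eps+O(1)$ at large $\eps$.

We have not proved that $\Delta I_V^*=\Phi_d$ exactly. In three dimensions our bounds leave the large-budget coefficient of $\sqrt\eps$ between $\sqrt{1/3}$ and $\sqrt{3/8}$. The result at fixed shear concerns linear flows only. Finally, our nearly optimal flows in containers require body forces. Smooth Stokes flows driven by sliding walls obey Theorem~\ref{t:all}, but we do not know how closely they can approach it.

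\begin{thebibliography}{99}
\bibitem{SGV} Y. Shi, R. Golestanian, and A. Vilfan, Phys. Rev. Research \textbf{6}, L022050 (2024).
\bibitem{CSV} L. Cocconi, Y. Shi, and A. Vilfan, Information-optimal mixing at low Reynolds number, arXiv:2502.03567.
\bibitem{SHVG} Y. Shi, Y. Hosaka, A. Vilfan, and R. Golestanian, Mixing induced by microswimmers as probed by mutual information, arXiv:2607.01547.
\bibitem{CDL} G. Crippa and C. De Lellis, J. Reine Angew. Math. \textbf{616}, 15 (2008).
\bibitem{Seis1} C. Seis, Nonlinearity \textbf{26}, 3279 (2013).
\bibitem{IKX} G. Iyer, A. Kiselev, and X. Xu, Nonlinearity \textbf{27}, 973 (2014).
\bibitem{Seis2} C. Seis, Bounds on the rate of enhanced dissipation, arXiv:2003.08794.
\bibitem{BN} E. Bru\`e and Q.-H. Nguyen, Advection diffusion equations with Sobolev velocity field, arXiv:2003.08198.
\bibitem{BCJ} E. Bru\`e, M. Colombo, and C. J. P. Johansson, Lyapunov exponents, entropy and mixing for DiPerna--Lions flows, arXiv:2510.02921.
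\bibitem{BF} E. Balkovsky and A. Fouxon, Phys. Rev. E \textbf{60}, 4164 (1999).
\bibitem{Costa} M. H. M. Costa, IEEE Trans. Inf. Theory \textbf{31}, 751 (1985).
\bibitem{Villani} C. Villani, IEEE Trans. Inf. Theory \textbf{46}, 1695 (2000).
\bibitem{LiLi} S. Li and X.-D. Li, On the Shannon entropy power on Riemannian manifolds and Ricci flow, arXiv:2001.00410.
\bibitem{Bamler} R. H. Bamler, Entropy and heat kernel bounds on a Ricci flow background, arXiv:2008.07093.
\bibitem{CK} B. Chow and R. Koirala, The Fisher metric of the Ricci flow heat kernel, arXiv:2608.14478.
\bibitem{Flaschka} H. Flaschka, Phys. Rev. B \textbf{9}, 1924 (1974).
\bibitem{KvM} M. Kac and P. van Moerbeke, Proc. Natl. Acad. Sci. USA \textbf{72}, 2879 (1975).
\bibitem{Wang} J. Wang, Pacific J. Math. \textbf{178}, 377 (1997).
\bibitem{Nash} J. Nash, Am. J. Math. \textbf{80}, 931 (1958).
\bibitem{BJ} J. M. Ball and R. D. James, Arch. Ration. Mech. Anal. \textbf{100}, 13 (1987).
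\bibitem{Bhatt} K. Bhattacharya, Arch. Ration. Mech. Anal. \textbf{120}, 201 (1992).
\bibitem{MS} S. M\"uller and V. \v{S}ver\'ak, J. Eur. Math. Soc. \textbf{1}, 393 (1999).
\end{thebibliography}

\section*{End Matter}
\appendix

\section{Proof of Theorem \ref{t:shear}}\label{a:shear}

By the diagonal reduction and monotonicity in the budget, it suffices to consider paths $u$ of total variation $L=\sqrt2\,\Omega$. Jumps of $u$ represent impulses. Write $du=x(t)\,\nu(dt)$, where $\nu$ is a probability measure, $|x|=L$ and $\sum_ix_i=0$. Then $u$ is the $\nu$-average of the single steps $x(t)\mathbf 1_{[t,T]}$. By convexity, $\A[u]$ is at most the largest action of a single step.

Consider a step $x$ at time $qT$, and put $p=1-q$. Then
\begin{align}
e^{\A}&=\prod_i(q+pe^{x_i})\label{e:step}\\
&=p^3+q^3+pq\sum_i\left[\cosh x_i+(q-p)\sinh x_i\right].\nonumber
\end{align}
By time reversal we may assume $0<p\le1/2$. Let $\Pi=x_1x_2x_3$. The power sums $N_n=\sum_ix_i^n$ satisfy $N_0=3$, $N_1=0$, $N_2=L^2$ and
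\[
N_n=\tfrac12L^2N_{n-2}+\Pi N_{n-3}.
\]
Thus Eq.~\eqref{e:step} is a power series in $\Pi$ with nonnegative coefficients, and its linear coefficient is positive if $p<1/2$. The constraints give $|\Pi|\le2\ell^3$, with $\Pi=2\ell^3$ only at permutations of $x=\ell(2,-1,-1)$. This $x$ is therefore optimal, and uniquely so up to permutation if $p<1/2$.

It remains to maximise the strictly concave function $\ln(q+pe^{2\ell})+2\ln(q+pe^{-\ell})$ of $p$. Its critical point is $p=t_*/T<1/2$, and there
\[
e^\A=\frac{(1+2\cosh\ell)^3}{27\cosh^2(\ell/2)} .
\]
This step is the reverse of Eq.~\eqref{e:pulse}. Smooth pulses of shrinking width approach its value, which proves Eq.~\eqref{e:shearbound}. Any maximiser must be an average of the finitely many optimal steps, and strict convexity rules out a nontrivial average.

\section{Proof of Theorem \ref{t:diss}}\label{a:toda}

We classify the nonconstant solutions of Eq.~\eqref{e:EL} that have no interior rest time.

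\emph{Two dimensions.} Here $\dot s_1=(a_1-a_2)/4$ and $a_1+a_2=2h-4s_1^2$. Hence $\ddot s_1=-hs_1+2s_1^3$, the Duffing equation found in Ref.~\cite{CSV}. Its solutions with consecutive zeros at $0$ and $1$ are those of Eq.~\eqref{e:sn}, with $h=4K^2(1+m)$. The cost $\eps=4\int s_1^2=16K(K-E)$ increases with $m$, so it determines $m$. At $t=0$ we find $a_1a_2=h^2-4\dot s_1^2=16K^4(1-m)^2$. Equation~\eqref{e:values} now gives
\begin{equation}\label{e:mu2}
\mu=8Kf,\qquad f\equiv E-\tfrac12(1-m)K,
\end{equation}
and then Eq.~\eqref{e:Phi2}.

\emph{Three dimensions: separation of variables.} We use the classical variables of the Toda lattice \cite{Flaschka,KvM} and derive what we need. Put $\alpha_i=a_i/3$, and define $k$ by $\dot u_i=k_{i+1}-k_{i+2}$ and $\sum_ik_i=0$, with indices modulo $3$. Then
\[
\dot k_i=\alpha_{i+1}-\alpha_{i+2},\qquad \dot\alpha_i=\alpha_i(k_{i+1}-k_{i+2}).
\]
Differentiation shows that $h=\frac12|k|^2+\sum_i\alpha_i$, $Q=\alpha_1\alpha_2\alpha_3$ and $J=k_1k_2k_3-\sum_i\alpha_ik_i$ are conserved. Let $\lambda_+>\lambda_-$ be the roots of $\mathcal U(\lambda)=(\lambda-k_2)(\lambda-k_3)-\alpha_1$. Expansion gives
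\begin{align*}
\mathcal V(\lambda)\equiv\partial_t\mathcal U&=\alpha_2(\lambda-k_2)-\alpha_3(\lambda-k_3),\\
\lambda^3-h\lambda-J&=(\lambda-k_1)\,\mathcal U-\alpha_2(\lambda-k_2)-\alpha_3(\lambda-k_3).
\end{align*}
At $\lambda=\lambda_\pm$ we therefore have $\mathcal V^2=R(\lambda)$, where $R(\lambda)=(\lambda^3-h\lambda-J)^2-4Q$. Introduce a new time by $d\theta=dt/(\lambda_+-\lambda_-)$, and denote $d/d\theta$ by a prime. Then $\lambda_\pm'=\mp\mathcal V(\lambda_\pm)$, so both roots solve
\begin{equation}\label{e:osc}
\lambda'^2=R(\lambda),\qquad \lambda''=\tfrac12\partial_\lambda R(\lambda).
\end{equation}
The second equation follows from the first wherever $\mathcal V(\lambda_\pm)\ne0$. Such points are dense in the phase space of $(k,\alpha)$, so it holds everywhere by continuity.

\emph{Orbits released from rest.} If $k(0)=0$, then $J=0$ and $R(\lambda)=r(\lambda^2)$ with $r(z)=z(z-h)^2-4Q$. The $\alpha_i(0)$ are not all equal, so $h^3>27Q$. Thus $r(h/3)>0>r(0)=r(h)$, and $r$ has roots $0<z_1<z_2<h<z_3$. Let $\Lambda(\theta)$ solve Eq.~\eqref{e:osc} with $\Lambda(0)=\sqrt{z_1}$. It is even, and it oscillates between $\sqrt{z_1}$ and $\sqrt{z_2}$ with least period $\Theta$.

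At rest,
\[
\lambda_\pm=\pm\sqrt{\alpha_1},\qquad \lambda_+'=\lambda_-'=(\alpha_3-\alpha_2)\sqrt{\alpha_1},
\]
and $\alpha_2+\alpha_3=h-\alpha_1$. Also $\alpha_1\in[z_1,z_2]$, because $\alpha_1<h$ and $r(\alpha_1)\ge0$. These relations put the rest states with given $(h,Q)$ in bijection with the phases $\theta_0\in\mathbb R/\Theta\mathbb Z$. Since $R$ is even,
\begin{equation}
\lambda_+(\theta)=\Lambda(\theta_0+\theta),\qquad\lambda_-(\theta)=-\Lambda(\theta_0-\theta).
\end{equation}
Conversely, suppose $\lambda_+=-\lambda_-$ and $\lambda_+'=\lambda_-'$ at some time. Then $k_2+k_3=0$ and $\mathcal V(0)=0$, so $k=0$. The orbit is therefore at rest exactly when $2\theta\in\Theta\mathbb Z$.

Put $m=(z_2-z_1)/(z_3-z_1)$. The first return to rest takes the time
\begin{equation}\label{e:period}
\int_0^{\Theta}\Lambda\,d\theta=\int_{z_1}^{z_2}\frac{dz}{\sqrt{r(z)}}=\frac{2K}{\sqrt{z_3-z_1}},
\end{equation}
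which does not depend on $\theta_0$. We require it to equal $1$. As $k$ vanishes at both ends, the three integrals $\int_0^1\alpha_i$ have a common value $\mu/3$. Integrating the identity $\lambda_+^2+\lambda_+\lambda_-+\lambda_-^2=h-\alpha_2-\alpha_3$ against $dt=(\lambda_+-\lambda_-)d\theta$ gives
\begin{equation}\label{e:third}
h-\frac{2\mu}3=\int_0^\Theta\!\Lambda^3d\theta=\int_{z_1}^{z_2}\!\frac{z\,dz}{\sqrt{r(z)}}=z_3-4KE .
\end{equation}
So $\mu$ is also independent of $\theta_0$. By Eq.~\eqref{e:values}, the same holds for $\eps$ and $\A$.

\emph{Evaluation.} We have $\sum_iz_i=2h$, $\sum_{i<j}z_iz_j=h^2$ and $z_1z_2z_3=4Q$. Together with $z_3-z_1=4K^2$, these give
\begin{align*}
(z_1,z_2,z_3)&=\tfrac43K^2\,(2\varrho-1-m,\ 2\varrho-1+2m,\ 2\varrho+2-m),\\
h&=4K^2\varrho,\qquad \mu=2K[(\varrho-2+m)K+3E].
\end{align*}
Substitution in Eq.~\eqref{e:values}, with $\prod_ia_i=27Q$, yields Eq.~\eqref{e:Phi3}. To see that $\eps$ determines $m$, write
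\[
\frac{\eps}{6K}=\tfrac32\left[(2-m)K-2E\right]+\left(\varrho-1+\tfrac m2\right)K .
\]
The square bracket vanishes at $m=0$ and has derivative $m\,dK/dm>0$. The function $\varrho-1+m/2$ is convex and vanishes with its derivative at $0$. Hence $d\eps/dm>0$.

A maximiser exists and lies on the circle of orbits with this $m$. All orbits on that circle have the same cost and action, so they are precisely the maximisers.

For $\theta_0=0$ we have $\alpha_2\equiv\alpha_3$. Then $z=\Lambda^2=h-2\alpha_2$ obeys $\dot z^2=r(z)$, so $z=z_1+4K^2m\sn^2(Kt|m)$. With $s_2=-\dot\alpha_2/(2\alpha_2)$ this gives Eq.~\eqref{e:uni}. The large-budget form of $\Phi_3$ follows from $\eps\sim12K^2$, $2\varrho-1-m\sim\frac34(1-m)^2$ and $1-m\sim16e^{-2K}$.

\emph{Symmetric members.} Time reversal acts by $\theta_0\mapsto\theta_0+\Theta/2$. It is an involution without fixed points that commutes with permutations. It cannot act on a protocol as a cyclic permutation, since applying it three times would then fix that protocol. A symmetric protocol is thus reversed by a transposition, which after relabelling is $2\leftrightarrow3$. This transposition acts by $\theta_0\mapsto-\theta_0$. Hence $\theta_0=\pm\Theta/4$, and these two protocols differ by the same transposition.

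\section{Proof of Theorem \ref{t:all}}\label{a:bound}

\emph{Averaging.} We first show that there is a function $U(t)\ge\dot H(t)$ with
\begin{equation}\label{e:U}
\dot U\le\frac c2\langle|\St|^2\rangle-\frac{2U^2}{dc}+\frac{CD}{t},\quad c(t)=1+C\sqrt{Dt}.
\end{equation}
Here $C=0$ for a torus or convex container. Otherwise $DT$ is assumed small, and $C$ denotes constants that depend only on $V$.

Let $-\kappa\le0$ be a lower bound for the principal curvatures of the wall, with $\kappa=0$ if $V$ is convex. Differentiating $\mathbf n\cdot\nabla P=0$ along the tangent vector $\nabla P$ gives $\partial_n|\nabla P|^2\le2\kappa|\nabla P|^2$. Hence $\partial_nj\le2\kappa j$. If $\kappa=0$ or there is no wall, averaging Eq.~\eqref{e:Riccati} proves Eq.~\eqref{e:U} with $U=\langle j\rangle$.

For $\kappa>0$ we use a boundary weight, a device familiar from Neumann heat-kernel estimates \cite{Wang}. Let $y$ be the distance to the wall, and set
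\[
\delta=\sqrt{Dt},\qquad\chi=e^{\kappa(\delta-y)_+^2/\delta},\qquad U=\langle\chi j\rangle .
\]
For small $\delta$ the weight is $C^{1,1}$, with $1\le\chi\le e^{\kappa\delta}$ and $\partial_n\chi=2\kappa\chi$ on the wall. The boundary term $\chi\partial_nj-j\partial_n\chi$ in Green's formula is then nonpositive, and
\begin{equation}\label{e:weighted}
\dot U\le\left\langle\chi\left(\tfrac12|\St|^2-\tfrac2dj^2+jG\right)\right\rangle ,
\end{equation}
where $G=\chi^{-1}(\partial_t+\vv\cdot\nabla+D\nabla^2)\chi$. This function vanishes for $y>\delta$ and satisfies $|G|\le C(|\vv\cdot\nabla y|+D/\delta)$.

Along a normal segment, $\vv\cdot\nabla y$ starts from zero and has derivative $\nabla y\cdot\St\nabla y$. Apply the Cauchy--Schwarz inequality on each segment, and note that the layer has volume $O(\delta)$. This gives
\[
\langle G^2\rangle\le C\left(\delta^2\langle|\St|^2\rangle+D^2/\delta\right).
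\]
Now insert $jG\le\delta j^2+G^2/(4\delta)$ and $\langle\chi j^2\rangle\ge U^2/\langle\chi\rangle$ in Eq.~\eqref{e:weighted}. Since $D^2/\delta^2=D/t$, Eq.~\eqref{e:U} follows.

\emph{Short times.} In this paragraph, error terms refer to $t\to0$ for a fixed flow. For $0<t_1<t$, Eq.~\eqref{e:U} and completion of the square give
\[
\frac{d}{dt}\left[(t-t_1)^2U\right]\le\frac{d}{2}\,c(t)+O(t).
\]
Integrating and letting $t_1\to0$, we find $tU(t)\le d/2+o(1)$.

Following Nash \cite{Nash}, let $\mathcal M(t)$ be the mean squared distance between $\rr_t$ and $\rr_0$. The distance is Euclidean, or the flat distance on a torus. One integration by parts in Eq.~\eqref{e:AD} and the Cauchy--Schwarz inequality give
$\dot{\mathcal M}\le2\sqrt{\mathcal M}\,(\|\vv\|_\infty+\sqrt{DU})$.
Thus $\mathcal M\le2dDt\,(1+o(1))$. The Gaussian maximises entropy at a given second moment, so $H\le\frac d2\ln(2\pi e\mathcal M/d)$. On a torus we apply this to the lift of $\rr_t$ nearest to $\rr_0$. In summary,
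\begin{equation}\label{e:short}
tU\le\frac d2+o(1),\qquad H\le\frac d2\ln(4\pi eDt)+o(1).
\end{equation}

\emph{Integration in time.} For any $b\ge1$ put $\tau=T/(2b)$. Define $g(t)=t-t^2/(2\tau)$ on $[0,\tau]$, $g=\tau/2$ on $[\tau,T/2]$, and $g(T-t)=g(t)$. Since $g(T)=0$,
\[
\int_{t_0}^TU\,dt=g(t_0)U(t_0)+\int_{t_0}^T\left[(1+\dot g)U+g\dot U\right]dt .
\]
Insert Eq.~\eqref{e:U}, maximise the integrand over $U$, and use $g\le t$. The result is
\begin{align}
H(T)\le{}&H(t_0)+t_0U(t_0)+CDT\nonumber\\
&+\int_{t_0}^Tc\left[\frac d2\,\frac{(1+\dot g)^2}{4g}+\frac g2\langle|\St|^2\rangle\right]dt .\label{e:dual}
\end{align}
The integrals of $(1+\dot g)^2/(4g)$ over $[t_0,\tau]$, $[\tau,T-\tau]$ and $[T-\tau,T]$ are, respectively,
\[
\ln\frac\tau{t_0}-\frac12+o(1),\qquad b-1,\qquad\ln2-\frac12 .
\]
Since $g\le T/(4b)$, we also have $\int\frac g2\langle|\St|^2\rangle\le\eps/(16b)$. Let $t_0\to0$ and use Eq.~\eqref{e:short}. For $C=0$ we obtain
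\begin{equation}\label{e:family}
\Delta I\le\frac d2\,(b-1-\ln b)+\frac{\eps}{16b}.
\end{equation}
The right side is smallest when $b(b-1)=\eps/(8d)$, and it then equals $\Psi_d(\eps)$.

For $C>0$ take the same $b$. On $[0,\tau]$ we have $(1+\dot g)^2/(4g)\le1/t$. The term $c-1=C\sqrt{Dt}$ therefore adds at most a constant times $\sqrt{DT}\,(b+\eps/b)$ to Eq.~\eqref{e:dual}. As $\eps/b=8d(b-1)$, the total error is at most $C_Vb\sqrt{DT}$.

\section{Realising linear protocols in a container}\label{a:laminate}

The construction is a time-dependent version of the twinned laminates of martensite theory \cite{BJ,Bhatt}, with volume-preserving cutoffs in the spirit of Ref.~\cite{MS}. All flows in this appendix vanish near the wall.

Let $\xi(t)=\int_0^ts$ for a smooth protocol $s$. Consider a flow with flow map $X_t$. Call a point \emph{$\xi$-good} if, on some ball around it, every $X_t$ is affine with gradient
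\begin{equation}\label{e:good}
\F(t)=\mathsf R(t)\,e^{\diag\xi(t)}\,\mathsf O .
\end{equation}
Here $\mathsf R(t)$ and $\mathsf O$ are orthogonal, and $\mathsf O$ is independent of time. Along a good trajectory $|\St|=|\dot\xi|$. Define the \emph{waste} of the flow as
\[
\frac1{|V|}\int_{\text{not good}}\left[1+T\int_0^T|\St(X_t(\mathbf x),t)|^2dt\right]d\mathbf x ,
\]
and let $W(\xi)$ be its infimum over flows. We show in three steps that $W(\xi)=0$.

\emph{Step 1: weak protocols.} Let $\bar\vv=(\diag\dot\xi)\rr$. Fix a smooth cutoff $\zeta$, compactly supported in $V$ (or in an open cell of the torus) and equal to $1$ on an open set of nearly full volume. The field
\[
v_i=\frac1d\sum_j\partial_j\left[\zeta\,(\bar v_ir_j-\bar v_jr_i)\right]
\]
is divergence-free and equals $\bar\vv$ on that set. Its $C^1$ norm is at most $C_\zeta|\dot\xi|$. As $\int|\dot\xi|^2\to0$, its dissipation and all displacements tend to zero. Since $\zeta$ was arbitrary, $W(\xi)\to0$ in this limit.

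\emph{Step 2: one lamination.} Choose two axes, say $1$ and $2$, and put $\vartheta=\xi_1-\xi_2$ and $\gamma=\tanh\vartheta$. Define $\tilde\xi$ by
\[
\tilde\xi_1+\tilde\xi_2=\xi_1+\xi_2,\qquad\tilde\xi_1-\tilde\xi_2=\ln\cosh\vartheta,
\]
leaving any other component unchanged. We claim that $W(\xi)\le W(\tilde\xi)$.

Let $\F_\pm=e^{\diag\tilde\xi}(\mathbb I\pm\gamma\,\mathbf e_1\mathbf e_2^T)$, where $\mathbf e_i$ are now the coordinate vectors. The upper block of $\F_\pm^T\F_\pm$ is
\[
e^{\xi_1+\xi_2}\begin{pmatrix}\cosh\vartheta&\pm\sinh\vartheta\\ \pm\sinh\vartheta&\cosh\vartheta\end{pmatrix}.
\]
Its eigenvalues are $e^{2\xi_1}$ and $e^{2\xi_2}$, and its eigenvectors do not depend on time. Both $\F_\pm$ therefore have the form \eqref{e:good}.

Take any flow $X_t$. Fill all but a small volume of its $\tilde\xi$-good set with finitely many disjoint closed balls, on each of which $X_t$ is affine. In each ball choose coordinates in which $\mathsf O=\mathbb I$, and set
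\[
\mathbf w=(\partial_2\psi)\,\mathbf e_1-(\partial_1\psi)\,\mathbf e_2,\qquad\psi=n^{-2}\zeta(\mathbf x)\varphi(nx_2).
\]
Here $0\le\zeta\le1$ is smooth, compactly supported in the ball, and equal to $1$ on a slightly smaller ball. The function $\varphi$ is smooth and periodic with $|\varphi''|\le1$, and $\varphi''=\pm1$ on intervals that fill most of the period. For large $n$ we have $|\mathbf w|=O(1/n)$ and $|\nabla\mathbf w|\le2$.

Let $Z_\gamma$ be the time-$\gamma$ map of $\mathbf w$. Since $\gamma(0)=0$, the maps $X_t\circ Z_{\gamma(t)}$ define a new flow. Inside the smaller ball, apart from a shell of width $O(1/n)$,
\[
Z_\gamma(\mathbf x)=\mathbf x+\gamma n^{-1}\varphi'(nx_2)\,\mathbf e_1 .
\]
In the open layers where $\varphi''=\pm1$, this map is affine with gradient $\mathbb I\pm\gamma\mathbf e_1\mathbf e_2^T$. All but an arbitrarily small part of each ball is thus $\xi$-good for the new flow.

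On the image of a ball, the new velocity gradient is $\dot\F\F^{-1}+\dot\gamma\,\F(\nabla\mathbf w)\F^{-1}$ with $\F=\nabla X_t$. It is bounded independently of $\zeta$, $\varphi$ and $n$. Points outside the balls keep their trajectories and strain rates, and those among them that were $\tilde\xi$-good have small volume and bounded strain rate. The waste therefore grows by an arbitrarily small amount, which proves the claim.

\emph{Step 3: iteration.} Since $\ln\cosh\vartheta\le|\vartheta|$, we have $|\tilde\xi|\le|\xi|$. Under repeated lamination, $|\gamma|$ thus stays below a fixed $\gamma_0<1$. Moreover,
\[
|\dot\xi|^2-|\dot{\tilde\xi}|^2=\tfrac12(1-\gamma^2)\dot\vartheta^2,\qquad\sum_{i<j}(\dot\xi_i-\dot\xi_j)^2=d|\dot\xi|^2 .
\]
At each stage choose the pair of axes with the largest $\int\dot\vartheta^2$. Then $\int|\dot\xi|^2$ is multiplied by at most $1-(1-\gamma_0^2)/(d-1)$, so it tends to zero. Steps 1 and 2 give $W(\xi)=0$.

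\emph{The entropy.} Fix $0<\eps'<\eps$, and let $\xi$ be optimal for the budget $\eps'$. Choose a flow with waste $W<\min\{1,(\eps-\eps')/2\}$. It satisfies $\sigma T/\eta\le\eps'+2W<\eps$.

We use Nash's estimate \cite{Nash}, $P(\rr,T|\rr_0)\le C_0(DT)^{-d/2}$ for $DT\le1$. The constant $C_0$ depends only on $V$, because the drift drops out of the $L^2$ energy identities for Eq.~\eqref{e:AD} and its adjoint. The conditional density $p_D$ of $(\rr_T-X_T(\rr_0))/\sqrt{DT}$ is therefore at most $C_0$. Its entropy is at least $-\ln C_0$ for every $\rr_0$.

If $\rr_0$ is good, the velocity is affine in a tube of fixed radius around $X_t(\rr_0)$. The tracer stays in that tube with probability tending to one as $D\to0$. Hence $p_D$ converges in $L^1$ to the Gaussian with covariance
\[
\frac2T\,\F(T)\left[\int_0^T(\F^T\F)^{-1}dt\right]\F(T)^T .
\]
By Eq.~\eqref{e:good}, its determinant is the same as for the protocol $\dot\xi$. Apply Fatou's lemma to $p_D\ln(C_0/p_D)\ge0$, and then to the average over $\rr_0$. This gives
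\[
\liminf_{D\to0}\Delta I\ge(1-W)\,\Phi_d(\eps')-C_1W,
\]
with $C_1$ depending only on $V$. Letting $W\to0$ and $\eps'\to\eps$ proves the first inequality in Eq.~\eqref{e:sandwich}.

\section{Comparison of the two bounds}\label{a:compare}

Both $\Phi_d$ and $\Psi_d$ vanish as $\eps\to0$. The identity $\delta\A=\mu^{-1}\delta\eps$ holds along the smooth families \eqref{e:sn} and \eqref{e:uni}, and $\Psi_d$ is the minimum of Eq.~\eqref{e:family} over $b$. Therefore
\begin{equation}\label{e:slopes}
\frac{d\Phi_d}{d\eps}=\frac1{2\mu},\qquad\frac{d\Psi_d}{d\eps}=\frac1{16\,b(\eps)} .
\end{equation}

\emph{Proof of Eq.~\eqref{e:gap}.} The function $f$ of Eq.~\eqref{e:mu2} tends to $1$ as $m\to1$, and
\[
\frac{df}{dm}=\frac14\int_0^{\pi/2}\frac{\cos^2\phi\,d\phi}{\sqrt{1-m\sin^2\phi}}\le\frac14 .
\]
Thus $f\ge(3+m)/4\ge\sqrt{(1+m)/2}$. For $B=\mu/8=Kf$ it follows that
\[
B(B-1)-\frac\eps{16}=K^2\left[f^2-\frac{1+m}2\right]\ge0 .
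\]
Hence $B\ge b$, and $\Psi_2-\Phi_2$ is nondecreasing by Eq.~\eqref{e:slopes}. As $m\to1$ we have $K(E-1)\to0$ and $1-m\sim16e^{-2K}$. So $b=K+o(1)$ and
\[
\Psi_2=2K-2-\ln K+o(1),\quad\Phi_2=2K-\ln(8K)+o(1).
\]
The difference increases to $3\ln2-2$, as claimed.

\emph{The last inequality in Eq.~\eqref{e:sandwich}.} We first show that $\mu\le\pi\sqrt h$. For $d=2$, Landen's transformation and the Cauchy--Schwarz inequality give
\[
f=\frac14\int_0^\pi\sqrt{1+m+2\sqrt m\cos\phi}\;d\phi\le\frac\pi4\sqrt{1+m},
\]
which is the assertion.

For $d=3$, Eqs.~\eqref{e:period} and \eqref{e:third} give $\mu=\frac32\int_{z_1}^{z_2}(h-z)\,dz/\sqrt{r(z)}$. Substitute $\sqrt z=2\sqrt{h/3}\,\sin(\pi/6+\phi/3)$, so that $\sqrt z\,(h-z)=2(h/3)^{3/2}\cos\phi$. The endpoints become $\pm\phi_0$ with $0<\phi_0<\pi/2$. The odd part of the integrand drops out, leaving
\[
\mu=\sqrt h\int_{-\phi_0}^{\phi_0}\frac{\cos(\phi/3)\cos\phi\,d\phi}{\sqrt{\sin^2\phi_0-\sin^2\phi}}\le\pi\sqrt h .
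\]

In both dimensions $h=\mu+\eps/d$, so
\[
\frac\mu{\pi^2}\left(\frac\mu{\pi^2}-1\right)\le\frac{\eps}{d\pi^2},
\qquad\text{that is,}\qquad
\mu\le\pi^2\,b\!\left(\frac{8\eps}{\pi^2}\right).
\]
By Eq.~\eqref{e:slopes}, $\Phi_d(\eps)-\Psi_d(8\eps/\pi^2)$ is nondecreasing. It vanishes at $\eps=0$, so it is nonnegative. This completes the proof of Theorem~\ref{t:tight}.

\end{document}
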